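# A Tight log d Communication Penalty for Randomized Algorithms in High-Dimensional Distributed Nonconvex Optimization with a Smooth Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many communication rounds a network needs to find an $\epsilon$-stationary point in $\mathbb R^d$ when the average of the local costs is $L$-smooth but the local costs need not be. With smooth local costs, it is known that $\mathcal O(\sqrt\kappa)$ rounds per gradient step suffice, where $\kappa$ is the condition number of the graph Laplacian. We show that without local smoothness the worst-case price is $\Theta(\sqrt\kappa\log d)$ rounds per step, even when every local gradient is within $\mathcal O(\epsilon)$ of the global one. More generally, if the local costs are $RL$-smooth and there are at most $\bar N$ nodes, the price is $\Theta(\sqrt\kappa\log m)$ with $m=\min\{d,R,\bar N\}$. These statements require $m$ to exceed a fixed power of $L\Delta/\epsilon^2$, where $\Delta$ is the initial gap. They also require the gradient dissimilarity to lie between a constant multiple of $\epsilon$ and $m\epsilon$, and $100\le\kappa\le\min\{\bar N,e^{\sqrt d}\}$. The lower bound covers randomized algorithms with shared randomness, arbitrary messages and up to $e^{\sqrt d}$ oracle calls per node. With a larger dissimilarity threshold, it extends to the Polyak-Łojasiewicz (P-Ł) condition.

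## I. INTRODUCTION

Distributed optimization is well understood when every local cost is smooth. In that case, the optimal number of communication rounds is the number of centralized gradient steps multiplied by $\sqrt\kappa$. This is shown for strongly convex problems in [2], for nonconvex problems in [3], and, up to logarithmic factors, under the P-Ł condition in [4].

However, centralized gradient descent only needs the *global* cost to be smooth. The MAP-Pro algorithm of Ou, Qiu, Wang and Lu [1] is presented under this weaker assumption, which its authors regard as a small relaxation. They state sublinear and linear rates that involve neither the dimension nor any local smoothness constant. Their analysis uses smoothness of the stacked function $\sum_i f_i(x_i)$. That property is equivalent to smoothness of every $f_i$ and does not follow from smoothness of the sum. The follow-up [5] assumes it explicitly and reaches the $\sqrt\kappa$ dependence. Earlier, Hong, Zeng, Zhang and Sun [6] showed that several standard methods can diverge when only the sum is smooth, and asked whether this gap from centralized optimization is fundamental.

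The closest lower bounds concern strongly convex problems. Let $R$ be the ratio of the local to the global smoothness constant. Mudag [7] pays a factor $\log R$ in communication. Kovalev, Kupavskii, Rogozin and Yarmoshik [8] announce that this factor is necessary, and Yarmoshik and Klimenko [9] prove a version for linear-span methods on time-varying networks. The instance in [9] places the whole cost on two small sets of nodes, so its logarithm comes from extreme heterogeneity. This leaves open whether smoothness of the sum is as good as local smoothness once the local gradients are nearly equal.

In this paper, we show that it is not, and that randomization does not help. In high dimension, every algorithm within our oracle budget loses a factor $\log d$ on some network, even if the local gradients differ by only a constant multiple of the target accuracy. The factor is attained by gradient descent with Chebyshev mixing and shared rounding. More generally, the nodes can make their local deviations cancel by relying on local smoothness, by rounding to a common point, or by averaging exactly. These cost $\log R$, $\log d$ and $\log\bar N$, respectively. In the parameter range stated in the abstract, we prove that the cheapest of the three is optimal.

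Our hard instance gives each node a slightly marked copy of the next descent direction. The local cost recognizes points built from nearby copies and reveals nothing new at them. Each point is recognized by so few nodes that the average stays smooth. Several ingredients are borrowed:

- the randomly rotated chain, from [10], and its geometric scaling for the P-Ł condition, from [11];
- the idea of a smooth indicator of the last active coordinate, from [12];
- the subdivided expander, from [8], [9];
- shared rounding, from reproducible learning [15].

Hiding a direction inside a thin slab resembles lower bounds for erroneous oracles [13], and the marks are in the spirit of fingerprinting codes [14]. To our knowledge, their use against local averaging is new, as is the resulting dependence on $d$.

Section II formulates the problem, and Section III develops the hard instance. Section IV states the lower bound, and Section V gives a matching algorithm. Section VI concludes, and all proofs are in Section VII.

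*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced operator norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, while $C_0,C_1,B_0,c_1$ are fixed absolute constants.

## II. PROBLEM FORMULATION

The nodes of a connected, undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$ hold differentiable costs $f_i:\mathbb R^d\to\mathbb R$ and aim to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$
Unlike [1], we average the costs, so that the constants below do not grow with $N$. Let $f^*=\inf f$.

**Assumption 1.** The global cost $f$ is $L$-smooth, $f(0)-f^*\le\Delta$, and $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x$, where $0\le\nu\le L$.

**Assumption 2.** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$.

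**Assumption 3.** Each $f_i$ is $RL$-smooth, where $R\in[1,\infty]$.

**Assumption 4.** $N\le\bar N$, where $\bar N$ may be infinite. The ratio of the largest to the smallest positive Laplacian eigenvalue of $\mathcal G$ is at most $\kappa$.

Taking $\nu=0$ removes the P-Ł condition, and taking $R=\infty$ removes local smoothness. Assumption 2 is not made in [1], and imposing it only strengthens a lower bound. Define
$$\Gamma_0=\frac{L\Delta}{\epsilon^2},\qquad \Gamma_\nu=\frac L\nu\ln\Big(1+\frac{\nu\Delta}{\epsilon^2}\Big)\ \ (\nu>0),\qquad m=\min\{d,R,\bar N\}.\tag{2}$$
We have $\Gamma_\nu\le\Gamma_0$, and centralized gradient descent takes $\mathcal O(1+\Gamma_\nu)$ steps.

A *$T$-round algorithm* consists of computation stages $0,\dots,T$ separated by communication rounds. The nodes know $\mathcal G$ and all parameters, and they share a random seed that is independent of the costs. In a stage, node $i$ makes adaptive oracle calls at arbitrary points. Each call returns the value of $f_i$ and all of its derivatives that exist. Each node makes at most $e^{\sqrt d}$ calls in total. In a round, neighbors exchange arbitrary messages. Finally, node $i$ outputs a point $\hat x_i$.

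The algorithm *succeeds* if, for all costs satisfying Assumptions 1–3,
$$\frac1N\sum_{i=1}^N\Pr\big(\|\nabla f(\hat x_i)\|\le\epsilon\big)\ge\frac12.\tag{3}$$
Let $T^*$ be the least $T$ such that every graph satisfying Assumption 4 admits a successful $T$-round algorithm.

## III. HARD INSTANCE DEVELOPMENT

In this section, we build the hard instance in normalized units. We first fix a global function and then distribute it over the nodes.

Fix $C^\infty$ functions $\beta,\Psi:\mathbb R\to[0,1]$ with the following properties:

- $\beta$ is even, $\beta(t)=1$ for $|t|\le1$, and $\beta(t)=0$ for $|t|\ge2$.
- $\Psi(t)=0$ for $t\le\frac14$, $\Psi(t)=1$ for $t\ge\frac12$, and $0\le\Psi'\le8$.

Let $\Phi(t)=\int_0^t\beta(z/2)\,dz$. Then $\Phi(t)=t$ on $[-2,2]$, $0\le\Phi'\le1$ and $|\Phi|\le4$.

Given an integer $K\ge2$ and $s\in[1,\infty]$, put $a_j=(1+1/s)^{(K-j)/2}$ and $S=\sum_{j=1}^Ka_j^2$. Thus $a_1\ge\dots\ge a_K=1$. For $y\in\mathbb R^K$, define
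$$g(y)=\sum_{j=1}^Ka_j^2\,\Psi(y_{j-1}/a_{j-1})\,\Phi(y_j/a_j),\tag{4}$$
where the factor $\Psi$ is read as $1$ for $j=1$. We call the $j$-th summand *link $j$*.

Take orthonormal $e_1,\dots,e_K\in\mathbb R^d$, and let $Yx=(\langle e_j,x\rangle)_{j\le K}$. Set $\rho=C_0\sqrt S$, $\chi(x)=\beta(\|x\|/\rho)$ and
$$F(x)=\tfrac12\|x\|^2-\chi(x)\,g(Yx).\tag{5}$$
The first lemma shows that $F$ is hard and remains so under small perturbations.

**Lemma 1.** There are absolute constants $C_0,C_1\ge1$ with the following property. Suppose $E\in C^2(\mathbb R^d)$ satisfies $|E|,\|\nabla E\|,\|\nabla^2E\|\le\frac1{256}$ everywhere, and let $f=F+E$. Then:

(i) $f$ is $C_1$-smooth and $f(0)-f^*\le C_1S$.

(ii) $\|\nabla f(x)\|>\frac1{128}$ whenever $\|x\|\ge\rho$ or $\langle e_K,x\rangle<\frac12$.

(iii) If $s<\infty$, then $f(x)-f^*\le C_1s\|\nabla f(x)\|^2$ for all $x$.

*Proof:* See Appendix VII-A.

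Next, we describe the property of the graph that we use. Let $r\ge1$ and $B$ be integers. Given a coloring $\pi:\mathcal V\to\{1,\dots,B^8\}$, let $\mathcal C_i$ be the set of colors that occur within distance $r$ of node $i$. We call $\pi$ an *$(r,B)$-coloring* if $|\mathcal C_i|\le B$ for every $i$, and each color belongs to $\mathcal C_i$ for at most $N/B^7$ nodes $i$.

Fix such a coloring. For a sufficiently large $B_0$, suppose
$$B\ge\max\{B_0,4\rho^2\},\qquad d\ge B^{16}.\tag{6}$$
In particular, $K\le S\le B$, $a_1\le\sqrt B$, and $\chi$ is supported in $\{\|x\|\le\sqrt B\}$.

Extend $\{e_j\}$ to an orthonormal system by adding vectors $w_{j,p}$ for $j\le K$ and $p\le B^8$. The system has at most $d/2$ vectors. Define
$$u_{j,p}=e_j+\frac1Bw_{j,p},\qquad v_{j,i}=e_j-B\sum_{p\in\mathcal C_i}w_{j,p}.\tag{7}$$
Here, $u_{j,p}$ is the marked copy of $e_j$ held by the nodes of color $p$. The vector $v_{j,i}$ is orthogonal to every copy held within $r$ hops of $i$:
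$$\langle v_{j,i},u_{j,p}\rangle=0\quad\forall p\in\mathcal C_i,\qquad \|u_{j,p}\|\le2,\qquad\|v_{j,i}\|\le B^2.\tag{8}$$

Let $Y_ix=(\langle u_{j,\pi(i)},x\rangle)_{j\le K}$. The local costs are
$$f_i(x)=\tfrac12\|x\|^2-\chi(x)\,g(Y_ix)+\mu_i(x),\tag{9}$$
where the *mask* $\mu_i$ is given by
$$\mu_i(x)=\chi(x)\sum_{j=2}^Kh_j(Y_ix)\,\beta\big(16\langle v_{j-1,i},x\rangle\big),\tag{10}$$
$$h_j(y)=a_j\,\Psi(y_{j-1}/a_{j-1})\;y_j\,\beta(B^2y_j)\prod_{k>j}\beta(16y_k).\tag{11}$$
The factors play the following roles:

- $h_j$ coincides with link $j$ when $y_j,\dots,y_K$ are small, so the mask can cancel that link exactly.
- The last factor in (10) turns the cancellation on at points nearly orthogonal to $v_{j-1,i}$. By (8), these include the points that node $i$ can build from nearby copies of $e_{j-1}$.
- $\beta(B^2y_j)$ confines the mask to a thin slab, which keeps its gradient small.
- The product in (11) gives the $h_j$ disjoint supports, so the dissimilarity does not accumulate along the chain.

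## IV. COMPLEXITY ANALYSIS

In this section, we state the lower bound. It rests on two lemmas. The first shows that the marks and masks nearly disappear in the average.

**Lemma 2.** Suppose (6) holds and $\pi$ is an $(r,B)$-coloring. For every choice of the orthonormal system, the average of the costs (9) is $f=F+E$ with $E$ as in Lemma 1. Moreover, after enlarging $C_1$ if necessary, each $f_i$ is $C_1B^3$-smooth and $\|\nabla f_i-\nabla f\|\le C_1a_1$.

*Proof:* See Appendix VII-B.

The second shows that the network uncovers at most one link in every $r$ rounds.

**Lemma 3.** In the setting of Lemma 2, let $N\le e^{\sqrt d}$ and draw the orthonormal system uniformly at random. Run any $T$-round algorithm with $T<(K-1)r$, and compute at most $e^{\sqrt d}$ points from the seed and everything the nodes have observed. With probability at least $\frac34$, each of these points satisfies $\|x\|\ge\rho$ or $\langle e_K,x\rangle<\frac12$.

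*Proof:* See Appendix VII-C.

Based on these lemmas, we obtain the main result.

**Theorem 1.** There are absolute constants $c,C>0$ such that the following holds. Suppose
$$\Gamma_\nu\ge C,\qquad L\ge C\nu,\qquad\zeta\ge C\sqrt{\epsilon^2+\nu\Delta},\qquad m\ge\Gamma_0^{16}.\tag{12}$$

(i) If $100\le\kappa\le\min\{\bar N,e^{\sqrt d}\}$, there is a graph satisfying Assumption 4 on which every successful algorithm uses at least
$$c\,\Gamma_\nu\sqrt\kappa\,\ln m\tag{13}$$
rounds.

(ii) On every connected graph with $N=\bar N\le e^{\sqrt d}$ nodes and maximum degree $D$, every successful algorithm uses at least $c\,\Gamma_\nu\lfloor c\ln m/\ln(D+1)\rfloor$ rounds.

The hard local costs are $C^\infty$.

*Proof:* See Appendix VII-D.

Take $R=\bar N=\infty$, so that $m=d$. Then (13) grows without bound in $d$ while $L,\nu,\Delta,\zeta,\epsilon$ and $\kappa$ stay fixed. Hence, under smoothness of the average alone, no round bound that depends only on those quantities is possible in our model. This applies to both sublinear and linear rates, and to every choice of mixing polynomials. Lemma 3 also covers the network averages $\bar x^k$, at which [1] measures stationarity. In this sense, the gap raised in [6] is fundamental. The theorem does not dispute the results of [1] when each $f_i$ is assumed smooth.

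## V. DESIGN OF A MATCHING ALGORITHM

In this section, we show that (13) can be attained. Suppose $\zeta\ge\epsilon$ and $\Gamma_\nu\ge1$, and set
$$J=\lfloor68\Gamma_\nu\rfloor+1,\qquad\gamma=\frac{2^{-17}\epsilon^2}{Jm\zeta^2},\qquad h=\frac{\epsilon}{64L\sqrt d}.$$

Chebyshev acceleration [2] provides, for every $\tau\ge1$, a polynomial $W$ of degree at most $\tau$ in the Laplacian such that
$$W\mathbf 1=\mathbf 1,\qquad\big\|W-\tfrac1N\mathbf 1\mathbf 1^{\mathsf T}\big\|\le2e^{-2\tau/\sqrt\kappa}.\tag{14}$$
We choose the mixing matrix $W$ and query maps $Q_k$ according to which quantity attains the minimum $m$.

- If $m=R$, use (14) with error at most $\gamma$, and let $Q_k(x)=x$.
- If $m=d$, use the same $W$ and let $Q_k(x)=h\lfloor x/h+\theta_k\mathbf 1\rfloor$, rounding coordinatewise. The shared scalars $\theta_k$ are independent and uniform on $[0,1)$.
- If $m=\bar N$, apply $W=\frac1N\mathbf 1\mathbf 1^{\mathsf T}$ exactly along a breadth-first spanning tree, and let $Q_k(x)=x$.

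**Algorithm 1.**

1. Each node $i$ sets $x_i^0=0$.
2. For $k=0,\dots,J-1$, each node evaluates $g_i^k=\nabla f_i(Q_k(x_i^k))$, and the nodes compute $x_i^{k+1}=\sum_lW_{il}(x_l^k-g_l^k/L)$.
3. Each node outputs the iterate $x_i^k$, $k<J$, that minimizes $\|x_i^{k+1}-x_i^k\|$.

**Theorem 2.** Suppose Assumptions 1–4 hold, $\zeta\ge\epsilon$ and $\Gamma_\nu\ge1$. Then Algorithm 1 satisfies (3), using $\mathcal O(\Gamma_\nu)$ gradients per node and $\mathcal O\big(\Gamma_\nu\sqrt\kappa\,\ln(2m\Gamma_\nu\zeta/\epsilon)\big)$ rounds.

*Proof:* See Appendix VII-E.

Under (12), we have $\Gamma_\nu\le m^{1/16}$ and $J\le e^{\sqrt d}$. The two theorems therefore give the following.

**Corollary 1.** Under the hypotheses of Theorem 1(i), if also $\zeta\le m\epsilon$, then
$$T^*=\Theta\big(\Gamma_\nu\sqrt\kappa\,\ln\min\{d,R,\bar N\}\big).$$

Likewise, for $\zeta\le m\epsilon$ and large $m$, Theorem 1(ii) is tight on every graph it covers that has bounded degree and bounded $\kappa$.

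For $\nu=0$, the threshold on $\zeta$ in (12) is sharp up to a constant. If $\zeta\le\epsilon/16$, no communication is needed at all, since each node can descend along its own gradient (see the end of Appendix VII-E). Table I compares these results with earlier ones.

**TABLE I.** Communication rounds per centralized gradient step.

| Work | Setting | Rounds per step |
|---|---|---|
| [3], [5] | nonconvex, smooth local costs | $\Theta(\sqrt\kappa)$ |
| [8] | strongly convex $f$, no bound on $\zeta$ | $\Omega(\sqrt\kappa\log R)$ |
| Corollary 1 | nonconvex, $R=\bar N=\infty$, $\zeta=C\epsilon$, $d\ge\Gamma_0^{16}$ | $\Theta(\sqrt\kappa\log d)$ |
| Corollary 1 | nonconvex or P-Ł, under (12) and $\zeta\le m\epsilon$ | $\Theta(\sqrt\kappa\log m)$ |

## VI. CONCLUSIONS

We have determined the communication cost of replacing local smoothness by smoothness of the average, for randomized algorithms in the regime of Corollary 1. The cost is a factor $\log\min\{d,R,\bar N\}$, and without the P-Ł condition it is already present when the local gradients differ by $\mathcal O(\epsilon)$. The exponent 16 in (12) has not been optimized. Our results do not settle smaller $m$, dissimilarities beyond a fixed power of $m$ times $\epsilon$, or the optimal rate for convex global costs.

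## VII. APPENDIX

### A. Proof of Lemma 1

Write $t_j=y_j/a_j$ and
$$\omega_j:=\frac{\partial_jg(y)}{a_j}=\Psi(t_{j-1})\Phi'(t_j)+\frac{a_{j+1}^2}{a_j^2}\Psi'(t_j)\Phi(t_{j+1}),$$
where the last term is absent for $j=K$. Then $|\omega_j|\le33$. Link $j$ involves two consecutive coordinates, and its derivatives of order $q$ are at most $Ca_j^{2-q}$. Hence
$$|g|\le4S,\qquad\|\nabla g\|\le33\sqrt S,\qquad\|\nabla^2g\|,\ \|\nabla^3g\|\le C.\tag{15}$$
We also have $\|\nabla^q\chi\|\le C\rho^{-q}$ for $q=1,2$. So $\|\nabla^2F\|\le C$, $F\ge-4S$ and $F(0)=0$, which proves (i).

Choose $C_0\ge4$ so large that the gradient of $\chi(x)g(Yx)$ has norm at most $\rho/4$. Let $x^*=\sum_ja_je_j$, so that $\|x^*\|=\sqrt S\le\rho/4$. For $\|x\|\ge\rho$, we obtain
$$\|\nabla F(x)\|\ge\tfrac34\|x\|\ge3,\qquad\|x-x^*\|\le2\|\nabla F(x)\|.\tag{16}$$

Now let $\|x\|<\rho$ and $y=Yx$. Let $x_\perp$ be the component of $x$ orthogonal to all $e_j$. Then
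$$\nabla F(x)=x_\perp+\sum_ja_j(t_j-\omega_j)e_j.$$
Let $k$ be the first index with $t_k<\frac12$, and set $k=K+1$ if there is none. We claim that
$$\|\nabla F(x)\|\ge a_k/64\qquad\text{if }k\le K.\tag{17}$$
Suppose first that $k<K$ and $t_{k+1}<-\frac1{32}$. Then $\omega_{k+1}\ge0$, so $\|\nabla F(x)\|\ge a_{k+1}/32\ge a_k/64$. Otherwise, $\Psi(t_{k-1})=1$ gives
$$t_k-\omega_k\le t_k-\Phi'(t_k)+\tfrac8{32}\le-\tfrac14.$$
This proves (17). Together with (16), it proves (ii).

For $j<k$, we have $\omega_j=\Phi'(t_j)$ and hence $|t_j-1|\le|t_j-\omega_j|$. For $j\ge k$, we have $|t_j-1|\le|t_j-\omega_j|+34$. If $k\le K$ and $s<\infty$, then $\sum_{j\ge k}a_j^2\le2sa_k^2$. Combining these bounds with (16) and (17) gives, for all $x$,
$$\|x-x^*\|^2\le Cs\|\nabla F(x)\|^2.\tag{18}$$
Moreover, if $\|\nabla F(x)\|<\frac1{64}$, then $\|x\|<\rho$, $k=K+1$, and $|t_j-1|<\frac1{64}$ for all $j$. In that case every $\omega_j$ equals $1$, so $\nabla F(x)=x-x^*$.

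Since $f$ is coercive, it has a minimizer $z$. We have $\|\nabla F(z)\|\le\frac1{256}$, so $\nabla F(z)=z-x^*$ and $\|z-x^*\|\le\frac1{256}$. There are two cases.

- If $\|\nabla f(x)\|\le\frac1{128}$, then $\nabla f(x)=x-z+\nabla E(x)-\nabla E(z)$. Hence $\|x-z\|\le2\|\nabla f(x)\|$.
- Otherwise, $\|\nabla F(x)\|\le2\|\nabla f(x)\|$ and $\|z-x^*\|\le\|\nabla f(x)\|$. Hence (18) gives $\|x-z\|\le C\sqrt s\,\|\nabla f(x)\|$.

Smoothness gives $f(x)-f^*\le C\|x-z\|^2$, and (iii) follows. ∎

### B. Proof of Lemma 2

Write $f_i=F-\chi\delta_i+\mu_i$, where $\delta_i(x)=g(Y_ix)-g(Yx)$. Both corrections are supported in $\{\|x\|\le\sqrt B\}$, so we consider only such $x$. Define
$$\Lambda_i(x)^2=\sum_{j=1}^K\sum_{p\in\mathcal C_i}\langle w_{j,p},x\rangle^2.$$
By orthonormality and the coloring property, every $z\in\mathbb R^d$ satisfies
$$\Lambda_i(z)\le\|z\|,\qquad\frac1N\sum_i\Lambda_i(z)^2\le B^{-7}\|z\|^2.\tag{19}$$

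We first bound the effect of the marks. Since $\pi(i)\in\mathcal C_i$, we have $\|(Y_i-Y)z\|\le\Lambda_i(z)/B$. For a unit vector $z$, (15) gives
$$|\delta_i(x)|\le\frac{C\sqrt S\,\Lambda_i(x)}B,\qquad|\langle\nabla\delta_i(x),z\rangle|\le\frac{C(\Lambda_i(x)+\sqrt S\,\Lambda_i(z))}B,$$
$$|z^{\mathsf T}\nabla^2\delta_i(x)z|\le\frac{C(\Lambda_i(x)+\Lambda_i(z))}B.$$
Each of these is at most $C(\Lambda_i(x)/\sqrt B+\Lambda_i(z))$. By the product rule, the same bound holds for $\chi\delta_i$. By (19), the value, gradient and Hessian of $\chi\delta_i$ are therefore at most $C$. Those of $\frac1N\sum_i\chi\delta_i$ are at most $CB^{-7/2}$.

Next, we bound the masks. On the support of $h_j$, we have $y_{j-1}\ge\frac14$ and $|y_k|\le\frac18$ for all $k\ge j$. These supports are therefore pairwise disjoint.

For $q=0,1,2$, the $q$-th derivative of $t\beta(B^2t)$ is at most $CB^{2q-2}$. The functions $\chi$, $\Psi(\cdot)$, $\prod_{k>j}\beta(16y_k)$ and $\beta(16\langle v_{j-1,i},\cdot\rangle)$ have $q$-th derivatives at most $CB^{2q}$, by $K\le B$ and (8). Since $\|Y_i\|\le2$, it follows that
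$$\|\nabla^q\mu_i\|\le Ca_1B^{2q-2},\qquad q=0,1,2.\tag{20}$$

Suppose $x$ lies in the support of $\mu_i$. Then, for some $j$, we have $\langle u_{j,\pi(i)},x\rangle\ge\frac14$ and $|\langle v_{j,i},x\rangle|\le\frac18$. The difference $u_{j,\pi(i)}-v_{j,i}$ is a combination of at most $B$ vectors $w_{j,p}$, $p\in\mathcal C_i$, with coefficients at most $2B$. By the Cauchy-Schwarz inequality,
$$\tfrac1{64}\le4B^3\Lambda_i(x)^2.$$
By (19) and Markov's inequality, a given $x$ lies in the support of $\mu_i$ for a fraction at most $256B^{-3}$ of the nodes. Using (20) and $a_1\le\sqrt B$, the value, gradient and Hessian of $\frac1N\sum_i\mu_i$ are at most $CB^{-1/2}$.

Thus $E=\frac1N\sum_i(\mu_i-\chi\delta_i)$ meets the requirement of Lemma 1 once $B_0$ is large. The bounds on $\nabla^2f_i$ and $\nabla f_i-\nabla f$ follow from (20) and the bounds on $\chi\delta_i$ and $E$. ∎

### C. Proof of Lemma 3

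Let *phase $l$* consist of stages $(l-1)r,\dots,lr-1$. Since $T<(K-1)r$, only phases $1,\dots,K-1$ occur. We refer to $e_j$ and all the $w_{j,p}$ as the vectors of *level $j$*.

Define $f_i^l$ from (9) by keeping only the terms with $j\le l$ in (4) and (10), and only the factors with $k\le l$ in (11). This function depends only on the vectors of levels below $l$ and on $u_{l,\pi(i)}$.

Call $x$ *$(i,l)$-typical* if either $\|x\|>\sqrt B$, or
$$|\langle v_{l,i},x\rangle|<\tfrac1{16}\quad\text{and}\quad|\langle u_{j,\pi(i)},x\rangle|<B^{-2}\ \ \forall j>l.\tag{21}$$
The typical points form an open set, and we claim that $f_i=f_i^l$ on it. If $\|x\|>\sqrt B$, this holds because $\chi(x)=0$. Under (21), with $y=Y_ix$:

- The terms with $j\ge l+2$ in (4) and (10) vanish, because their factor $\Psi$ does.
- The factors $\beta(16y_k)$ with $k>l$ equal $1$.
- Link $l+1$ and the term $j=l+1$ of the sum in (10) both equal $a_{l+1}\Psi(y_l/a_l)y_{l+1}$, so they cancel in (9).

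This proves the claim.

Consider the *ideal run*, in which every query of node $i$ in phase $l$ is answered using $f_i^l$. If each such query is $(i,l)$-typical, then by induction over the queries the ideal run coincides with the actual run. It therefore suffices to analyze the ideal run.

In the ideal run, everything observed before phase $l$ is determined by the seed and the levels below $l$. Within the phase, information travels fewer than $r$ hops. Hence a query of node $i$ in phase $l$ is a function of the seed and the set
$$\mathcal A=\{\text{vectors of levels below }l\}\cup\{u_{l,p}:p\in\mathcal C_i\}.$$
By (8) and orthonormality, each vector tested in (21) is orthogonal to $\mathcal A$.

The random system is a Haar orthogonal matrix applied to a fixed system. Its law is unchanged if we first apply an orthogonal map that fixes the preimages of $\mathcal A$. Consequently, given the seed and $\mathcal A$, each tested vector has a uniformly distributed direction in $\mathcal A^\perp$. This subspace has dimension at least $d/2$.

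If $\theta$ is uniform on the unit sphere of a $d'$-dimensional subspace and $\|x\|\le\sqrt B$, then [17]
$$\Pr\big(|\langle\theta,x\rangle|\ge\alpha\sqrt B\big)\le2e^{-d'\alpha^2/2}.$$
Take $\alpha=B^{-5/2}/16$. By (8) and (6), each inequality in (21) fails for a query of norm at most $\sqrt B$ with probability at most
$$2\exp(-dB^{-5}/1024)\le2\exp(-d^{11/16}/1024).\tag{22}$$

Finally, the whole ideal run is determined by the seed and the levels below $K$. The same argument shows that a point computed from it has $\|x\|<\rho$ and $\langle e_K,x\rangle\ge\frac12$ with probability at most (22).

There are at most $e^{2\sqrt d}$ queries, each with at most $K\le d$ tests, and at most $e^{\sqrt d}$ final points. Since $d\ge B_0^{16}$, a union bound gives a total failure probability of at most $\frac14$ once $B_0$ is large. ∎

### D. Proof of Theorem 1

We first choose the parameters. Let $c_1=\min\{(128C_1)^{-2},(8C_0^2)^{-1}\}$, and set
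$$K=\lfloor c_1\Gamma_\nu\rfloor,\qquad s=c_1L/\nu,\qquad B=\lfloor m^{1/16}\rfloor,$$
with $s=\infty$ if $\nu=0$. For large $C$, condition (12) gives $K\ge2$, $s\ge1$ and $B\ge\max\{B_0,\Gamma_0/2\}$.

If $\nu>0$, then $(1+1/s)^K\le1+\nu\Delta/\epsilon^2$ and $S=s((1+1/s)^K-1)$. If $\nu=0$, then $S=K$ and $a_1=1$. In both cases,
$$S\le c_1\Gamma_0,\qquad a_1^2\le1+\nu\Delta/\epsilon^2.\tag{23}$$
Hence $4\rho^2\le\Gamma_0/2\le B$, and (6) holds.

Suppose the graph has at most $e^{\sqrt d}$ nodes and an $(r,B)$-coloring. With $\lambda=128C_1\epsilon/L$, rescale the costs (9) to
$$\tilde f_i(x)=\frac{L\lambda^2}{C_1}f_i(x/\lambda).$$
This multiplies gradients by $128\epsilon$ and Hessians by $L/C_1$. By Lemmas 1 and 2 and by (23), the rescaled instance has the following properties:

- The average $\tilde f$ is $L$-smooth, with initial gap at most $(128C_1\epsilon)^2S/L\le\Delta$.
- If $\nu>0$, then $\tilde f-\tilde f^*\le(C_1^2s/L)\|\nabla\tilde f\|^2\le\|\nabla\tilde f\|^2/(2\nu)$.
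- The dissimilarity is at most $128C_1\epsilon a_1\le\zeta$.
- Each $\tilde f_i$ is $B^3L$-smooth, and $B^3\le R$.

So Assumptions 1–3 hold for every choice of the orthonormal system. If $T<(K-1)r$, Lemma 3 and Lemma 1(ii) show that the left side of (3), averaged over the system, is at most $\frac14$. Some fixed system therefore violates (3). Thus every successful algorithm has
$$T\ge(K-1)r\ge c\,\Gamma_\nu r.\tag{24}$$
It remains to construct the colorings.

*Part (i).* By Friedman's theorem [16], for all large $M$ there is a 4-regular graph on $M$ vertices whose second Laplacian eigenvalue is at least $\frac12$. Take such a base graph with $M=B^8$, and orient it along an Euler tour, so that every out-degree is two.

Replace each edge by a path with $\ell=\lfloor\sqrt\kappa/10\rfloor$ edges. Give color $p$ to base vertex $p$ and to the interior nodes of its two outgoing paths. Each color then has $2\ell-1$ nodes, so $N\le\sqrt{\kappa m}\le\min\{\bar N,e^{\sqrt d}\}$.

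To bound the condition number, take $\phi:\mathcal V\to\mathbb R$ and let $\bar\phi$ be its mean over the base vertices. Let $H$ be the sum of its squared differences across all edges, and let $H_p$ be the part of $H$ on the paths leaving $p$. The Cauchy-Schwarz inequality along paths and the spectral gap of the base graph give
$$(\phi(i)-\phi(\pi(i)))^2\le\ell H_{\pi(i)},\qquad\sum_p(\phi(p)-\bar\phi)^2\le2\ell H.$$
Therefore $\sum_i(\phi(i)-\bar\phi)^2\le12\ell^2H$. The Laplacian eigenvalues are at most $8$, so the condition number is at most $96\ell^2\le\kappa$.

Let $t=\lfloor\log_5B\rfloor-1$ and $r=t\ell$. Two nodes within distance $r$ have colors within distance $t+1$ in the base graph. Balls of that radius contain at most $5^{t+1}\le B$ vertices. Since all color classes have the same size, this is an $(r,B)$-coloring. As $r\ge c\sqrt\kappa\ln m$, (24) gives (13).

*Part (ii).* Let $r=\lfloor\ln(B/2)/\ln(D+1)\rfloor$. We may assume $r\ge1$, since otherwise the claimed bound is zero. Every ball of radius $r$ has at most $B/2$ nodes. Since $N\ge B^8$, we can split $\mathcal V$ into $B^8$ classes of at most $2N/B^8$ nodes each. Any such partition is an $(r,B)$-coloring, and (24) applies. ∎

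### E. Proof of Theorem 2

We first count the rounds. In the first two cases, (14) gives $\mathcal O(\sqrt\kappa\ln(1/\gamma))$ rounds per iteration. For the third, note that a matrix within distance less than $1/N$ of $\frac1N\mathbf 1\mathbf 1^{\mathsf T}$ has no zero entry. By (14), the diameter is thus $\mathcal O(\sqrt\kappa\ln2N)$, and exact averaging takes at most twice the diameter.

Let $\bar x^k$ and $\bar g^k$ denote network averages. Define
$$\xi_k^2=\frac1N\sum_i\|x_i^k-\bar x^k\|^2,\qquad\varepsilon_k=\bar g^k-\nabla f(\bar x^k).$$
Then $\bar x^{k+1}=\bar x^k-\bar g^k/L$. Since $\|Q_k(x)-x\|\le\epsilon/(64L)$, Assumptions 1 and 2 give
$$\|g_i^k-\nabla f(\bar x^k)\|\le L\|x_i^k-\bar x^k\|+2\zeta.$$
Hence $\xi_{k+1}\le2\gamma(\xi_k+\zeta/L)$. By induction, $\xi_k\le\xi:=4\gamma\zeta/L$ for all $k$.

We next show that, with probability at least $\frac34$,
$$\|\varepsilon_k\|\le\epsilon/16\quad\forall k<J.\tag{25}$$
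If $m=\bar N$, then $\varepsilon_k=0$. If $m=R$, then $\|\varepsilon_k\|\le RL\xi\le\epsilon/16$.

If $m=d$, let $\phi_k$ be the fraction of nodes with $Q_k(x_i^k)\ne Q_k(\bar x^k)$. The vectors $\nabla f_i-\nabla f$ sum to zero at the common point $Q_k(\bar x^k)$, so
$$\|\varepsilon_k\|\le L\xi+\epsilon/64+2\zeta\phi_k.$$
A union bound over the coordinates gives $\Pr(Q_k(x)\ne Q_k(x'))\le\sqrt d\,\|x-x'\|/h$. Thus $\mathbb E\phi_k\le\sqrt d\,\xi/h$ and $\mathbb E\sum_{k<J}2\zeta\phi_k\le\epsilon/256$. Markov's inequality yields (25).

Also by Markov's inequality, a uniformly chosen node $i$ satisfies
$$\|x_i^k-\bar x^k\|\le\frac{\epsilon}{32L}\quad\forall k\le J\tag{26}$$
with probability at least $\frac34$. So (25) and (26) hold together with probability at least $\frac12$. Assume that they do.

Let $\Delta_k=f(\bar x^k)-f^*$. Whenever $\|\nabla f(\bar x^k)\|>\epsilon/4$, smoothness, (25) and Assumption 1 give
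$$\Delta_{k+1}\le\Delta_k-\frac{\|\nabla f(\bar x^k)\|^2-\|\varepsilon_k\|^2}{2L}\le\Delta_k-\frac{\|\nabla f(\bar x^k)\|^2}{4L}\le\Delta_k-\frac{\nu\Delta_k+\epsilon^2}{68L}.$$
If $\nu=0$, this can hold for at most $68\Gamma_0$ initial steps. If $\nu>0$, each such step multiplies $\nu\Delta_k+\epsilon^2$ by at most $1-\nu/(68L)$, so it can hold for at most $68\Gamma_\nu$ initial steps. Hence some $k<J$ has $\|\nabla f(\bar x^k)\|\le\epsilon/4$.

By (25) and (26), $L(x_i^k-x_i^{k+1})$ is within $\epsilon/8$ of $\nabla f(\bar x^k)$ for every $k<J$. The index selected by node $i$ therefore has $\|\nabla f(\bar x^k)\|\le\epsilon/2$. By (26), $\|\nabla f(\hat x_i)\|\le\epsilon$, which proves (3).

Finally, if $\zeta\le\epsilon/16$, the last two paragraphs apply directly to the single-node iteration $x^{k+1}=x^k-\nabla f_i(x^k)/L$. This proves the claim in Section V that no communication is then needed. ∎

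## REFERENCES

[1] Z. Ou, C. Qiu, D. Wang, and J. Lu, "A mixing-accelerated primal-dual proximal algorithm for distributed nonconvex optimization," arXiv:2304.02830, 2023.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[3] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Trans. Signal Processing*, vol. 67, no. 22, pp. 5912–5928, 2019.

[4] Y. Bai, Y. Liu, and L. Luo, "On the complexity of finite-sum smooth optimization under the Polyak-Łojasiewicz condition," arXiv:2402.02569, 2024.

[5] Z. Ou and J. Lu, "A unifying primal-dual proximal framework for distributed nonconvex optimization," arXiv:2603.09524, 2026.

[6] M. Hong, S. Zeng, J. Zhang, and H. Sun, "On the divergence of decentralized non-convex optimization," arXiv:2006.11662, 2020.

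[7] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *Journal of Machine Learning Research*, vol. 24, 2023.

[8] D. A. Kovalev, A. B. Kupavskii, A. V. Rogozin, and D. V. Yarmoshik, "On the complexity of decentralized optimization via global function parameters," *Uspekhi Mat. Nauk*, vol. 81, no. 3, pp. 163–164, 2026. Cited as described in [9].

[9] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675, 2026.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[11] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak-Łojasiewicz functions," in *Proc. COLT*, 2023.

[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

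[13] Y. Singer and J. Vondrák, "Information-theoretic lower bounds for convex optimization with erroneous oracles," in *Proc. NeurIPS*, 2015.

[14] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

[15] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *Proc. STOC*, 2022.

[16] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the AMS*, vol. 195, no. 910, 2008.

[17] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, MSRI Publications, vol. 31, 1997.
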